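# Line search determined extrapolation attains the best fixed-step bound without a horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Sun proposed a preconditioned difference-of-convex (DC) algorithm whose extrapolation parameter is determined by a line search. We ask whether a rule of this kind can be as good as the best predetermined schedule, tuned with knowledge of the initial energy gap $\Delta$. The answer is yes. For $L$-smooth convex energies, a method with exact searches that knows only the tolerance $\varepsilon$ finds a gradient of norm at most $\varepsilon$ no later than the optimally tuned OGM-G method is guaranteed to. A second method makes one trial per iteration, allows nonsmooth terms and preconditioning, and stops within $(2+o(1))\sqrt{L\Delta}/\varepsilon$ iterations. This is again the constant of OGM-G, obtained without knowing $\Delta$ and without restarts. For non-convex DC problems with two nonsmooth components, we deduce the complexity $O(\sqrt L\,\Delta/(\varepsilon\sqrt\delta))$ for $(\varepsilon,\delta)$-critical points and prove a lower bound of the same order.

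**MSC codes.** 65K10, 90C25, 90C26, 90C60.

## 1 Introduction

Consider the problem
$$
\min_{x\in X}\ E(x):=f(x)+g_1(x)-g_2(x) \tag{1.1}
$$
on a finite-dimensional Hilbert space $X$. The function $f$ is convex with $L$-Lipschitz gradient, $g_1$ is proper, closed and convex, and $g_2$ is finite and convex. We assume $\inf E>-\infty$ and write $\Delta$ for the difference between the initial energy and $\inf E$.

DC algorithms are commonly accelerated by predetermined extrapolation schedules [15] or by an Armijo line search [1, 2]. Zhang and Sun [16] coupled the two devices in their *line search determined extrapolation* (LSDE). They proved convergence under the Kurdyka–Łojasiewicz (KL) property and observed large gains over FISTA schedules. This suggests a question about worst cases:

*Can a line search determine the extrapolation as well as a designer who knows $\Delta$ and chooses the best schedule in advance?*

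For smooth convex problems the benchmark is known exactly. After $N$ steps, the method OGM-G of Kim and Fessler [9] guarantees $\|\nabla f\|^2\le 4L\Delta/(N+1)^2$. Grimmer, Jo and Park [8] proved that, in dimension at least $N+2$, no method with predetermined coefficients has a smaller worst-case final gradient. The benchmark is therefore about $2\sqrt{L\Delta}/\varepsilon$ steps.

However, the coefficients of OGM-G depend on the horizon $N$, and choosing $N$ requires $\Delta$. This dependence is studied in [5, 14], and it is shared by the proximal versions in [13]. Trying the horizons $1,2,4,\dots$ multiplies the guarantee by four. The parameter-free methods of [7, 12] also use restarts or repeated guesses, and they recover optimal orders up to constant factors. Drori and Taylor [6] obtained an exact constant through exact line searches, but for function values rather than gradient norms.

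Our contributions are the following.

1. With exact searches, the exact OGM-G guarantee is attained for all horizons at once by a method that is given only $\varepsilon$ (Theorem 1).
2. With one trial per iteration, the leading constant $2$ is retained, also for nonsmooth $g_1$ and for both splittings of [16] (Theorem 2). In the smooth case this bound counts every oracle call (Corollary 1).
3. For (1.1) with $g_1$ and $g_2$ both nonsmooth, we determine the order of the complexity of approximate criticality (Theorems 3 and 4).

To our knowledge, these are the first methods to attain the OGM-G constant without a horizon or a bound on $\Delta$. Their iterates depend on $\varepsilon$, so the results are not anytime last-iterate bounds.

Several ingredients are borrowed. Averaged subgradients and null steps come from bundle methods [10]. Our update of the trial length is related to the self-adaptive step of [2] and to online gradient descent [18].

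Section 2 collects notation, and Section 3 presents the algorithms. Section 4 analyzes them. Section 5 gives the lower bound, and Section 6 concludes.

## 2 Notation and preliminaries

The inner product of $X$ is arbitrary. Choosing $\langle\cdot,M\cdot\rangle$ with $M$ symmetric positive definite gives the preconditioned version of every result. Gradients, subgradients and Lipschitz constants then refer to that inner product.

For a function $F$ and $p\in X$, the *tilted function* is $F_p:=F-\langle p,\cdot\rangle$. If $F$ is convex, then $s\in\partial F(x)$ holds exactly when $x$ minimizes $F_s$.

Let $h$ be convex with $L$-Lipschitz gradient. We use the following standard facts [3, Chapter 18]. First,
$$
D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle\ \ge\ \tfrac1{2L}\|\nabla h(x)-\nabla h(y)\|^2. \tag{2.1}
$$
Second, $h^*$ is $1/L$-strongly convex, and $\frac L2\|\cdot\|^2-h$ is convex with $L$-Lipschitz gradient. Third, there is a proper closed convex $\tilde h$ such that
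$$
h(v)=\min_x\big\{\tilde h(x)+\tfrac L2\|x-v\|^2\big\},\quad\text{with minimizer } v-\nabla h(v)/L. \tag{2.2}
$$

The $\delta$-subdifferential $\partial_\delta g_2(x)$ consists of all $\xi$ with $g_2(y)\ge g_2(x)+\langle\xi,y-x\rangle-\delta$ for every $y$.

**Definition 1.** A point $x$ is *$(\varepsilon,\delta)$-critical* for (1.1) if $\|v-\xi\|\le\varepsilon$ for some $v\in\nabla f(x)+\partial g_1(x)$ and $\xi\in\partial_\delta g_2(x)$.

For $\varepsilon=\delta=0$ this is the usual DC criticality.

Let $\theta_0=0$, and define $\theta_{k+1}\ge1$ and $\Theta_k\ge1$ by
$$
\theta_{k+1}^2-\theta_{k+1}=\theta_k^2,\qquad \Theta_k^2-\Theta_k=2\theta_k^2 .
$$
Then $\theta_1=1$ and $\theta_{k+1}\ge\theta_k+\frac12$, so $\Theta_k^2\ge(k+1)^2/2$. The exact worst-case bound of $N$-step OGM-G is [9]
$$
\|\nabla f(x^N)\|^2\le 2L\Delta/\Theta_N^2. \tag{2.3}
$$

## 3 Extrapolation determined by a line search on the tilted energy

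Fix a subgradient $\xi$ of $g_2$ and consider the convex model
$$
F:=f+g_1-\langle\xi,\cdot\rangle .
$$
Up to an additive constant it majorizes $E$, so it is bounded below.

On this model, with $M=I$, the first algorithm of [16] computes $y^n=x^n+\beta_n(x^n-x^{n-1})$ and the proximal point $\bar x^n=y^n-s^n$, where $s^n\in\partial F(\bar x^n)$. It sets $d^n=\bar x^n-x^n$ and $x^{n+1}=\bar x^n+\lambda_nd^n$. The step $\lambda_n\le\lambda_{\max}$ must pass, up to a vanishing slack, the test
$$
F(\bar x^n+\lambda_nd^n)\le F(\bar x^n)-\eta\lambda_n\|d^n\|^2. \tag{3.1}
$$
After a success, LSDE takes $\beta_{n+1}=1/(1+b_1+\lambda_n)$. After a failure, it takes $\lambda_n=0$ and $\beta_{n+1}=b_2$.

Our starting point is that (3.1) is linear in $\lambda_n$. It says precisely that the tilted energy $F_p$, with $p=-\eta d^n$, does not increase. Moreover,
$$
d^n=\gamma_nd^{n-1}-s^n,\qquad \gamma_n:=(1+\lambda_{n-1})\beta_n, \tag{3.2}
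$$
so this tilt is a weighted sum of past subgradients. Thus LSDE alternates between updating a tilt $p$ and decreasing $F_p$ along $-p$. We keep this structure and change the rule for the weights.

**Remark 1.** Some change is necessary. For fixed $b_1>0$ and $0\le b_2<1$, we have $\gamma_n\le\bar\gamma$ for a constant $\bar\gamma<1$. Take $F(x)=2\varepsilon|x|$ and $x^0=\Delta/(2\varepsilon)$. By (3.2), $|d^n|\le2\varepsilon/(1-\bar\gamma)$. Only the origin has a subgradient of norm at most $\varepsilon$, and reaching it takes at least $(1-\bar\gamma)\Delta/(4(1+\lambda_{\max})\varepsilon^2)$ iterations.

The first algorithm treats the smooth case $F=f$.

> **Algorithm 1** (exact search). Given $x^0$ and $\varepsilon>0$, set $p^0=0$. For $n=0,1,\dots$:
>
> 1. Let $s^n=\nabla f(x^n)$. If $\|s^n\|\le\varepsilon$, stop and return $x^n$.
> 2. Set
> $$\tau_n=1-\sqrt{\frac{\|s^n\|^2-\varepsilon^2}{\|s^n\|^2-\|p^n\|^2}},\qquad p^{n+1}=(1-\tau_n)p^n+\tau_ns^n .$$
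> 3. Let $x^{n+1}$ minimize $f_{p^{n+1}}$ on the line $x^n-s^n/L+\mathbb R\,p^{n+1}$. If $L$ is unknown, minimize on the plane $x^n+\operatorname{span}\{s^n,p^{n+1}\}$ instead.

For general $F$ we use either of the splittings in [16]. In the *implicit* splitting, $\psi=\frac L2\|\cdot\|^2$, and $L$ may be any positive number. In the *explicit* splitting, $\psi=\frac L2\|\cdot\|^2-f$. Define $T(y,p)=(\bar x,s)$ by
$$
\bar x=\operatorname*{arg\,min}_x\{F_p(x)+D_\psi(x,y)\},\qquad s=p+\nabla\psi(y)-\nabla\psi(\bar x). \tag{3.3}
$$
This is the DC subproblem of [16] with $\xi$ replaced by $\xi+p$. In the explicit splitting it costs one proximal map of $g_1$ and two gradients of $f$.

The second algorithm tests a single trial step per iteration. The outcome determines both the averaging weight and the next extrapolation length.

> **Algorithm 2** (one trial per iteration). Given $x^0\in\operatorname{dom}F$ and $\varepsilon>0$, set $p^0=0$, $B_0=\varepsilon^2$ and $j_0=1$. For $n=0,1,\dots$:
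>
> 1. If $j_n<2$, the iteration is *plain*, and $(\bar x^n,s^n)=T(x^n,0)$. Otherwise it is *extrapolated*, and
> $$t_n=j_n^2,\qquad y^n=x^n-\tfrac{2t_n}{L}p^n,\qquad(\bar x^n,s^n)=T(y^n,p^n).$$
> 2. If $\|s^n\|\le\varepsilon$ and $F(\bar x^n)\le F(x^n)$, stop and return $(\bar x^n,s^n)$.
> 3. In a plain iteration, set $x^{n+1}=\bar x^n$, $p^{n+1}=p^n$, $B_{n+1}=B_n$ and $j_{n+1}=j_n+\frac14$.
> 4. In an extrapolated iteration, compute
> $$\alpha_n=\frac{L\,(F_{p^n}(x^n)-F_{p^n}(\bar x^n))}{B_n},\qquad m_n=\frac{L\langle s^n-p^n,\bar x^n-x^n\rangle}{B_n}.$$
>    - Case 1, $\alpha_n>t_n$: set $x^{n+1}=\bar x^n$, $\sigma_n=1$, $\tau_n=0$.
>    - Case 2, $0\le\alpha_n\le t_n$: set $x^{n+1}=\bar x^n$, $\sigma_n=\alpha_n/t_n$, $\tau_n=1/t_n$.
>    - Case 3, $\alpha_n<0$: set $x^{n+1}=x^n$, $\sigma_n=0$, $\tau_n=1/(t_n+m_n)$.
>
>    With $r_n=1+(1-\sigma_n)/t_n$, update
> $$p^{n+1}=(1-\tau_n)p^n+\tau_ns^n,\qquad B_{n+1}=(1-\tau_n)r_nB_n,\qquad j_{n+1}=j_n+2\sigma_n-1 .$$

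Note that $j_n\ge1$ throughout. A failed trial (Case 3) corrects the direction $p^n$ instead of discarding it. Table 1 compares the guarantees.

**Table 1.** Iterations needed in the convex case, with $Q=L\Delta/\varepsilon^2$.

| Method | Input besides $\varepsilon$ | Iterations |
|---|---|---|
| LSDE with fixed parameters [16] | $L$ | $\Omega(Q)$ in the worst case |
| OGM-G [9] | $L$, $\Delta$ | $2\sqrt Q$ |
| OGM-G with doubled horizons | $L$ | $8\sqrt Q$ |
| Algorithm 1 | $L$ (line) or none (plane) | $2\sqrt Q$ exact searches |
| Algorithm 2 | $L$ | $2\sqrt Q+O(Q^{1/4}+1)$ |

We close the section with the two properties of the subproblem that the analysis uses.

**Proposition 1.** Let $(\bar x,s)=T(y,p)$ for either splitting.

(i) We have $s\in\partial F(\bar x)$ and $L\langle s-p,y-\bar x\rangle\ge\|s-p\|^2$.

(ii) If $p=0$ and $y\in\operatorname{dom}F$, then $F(y)-F(\bar x)\ge\frac L2\|y-\bar x\|^2+\frac1{2L}\|s\|^2$.

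*Proof.* The inclusion is the optimality condition of (3.3). The inequality in (i) follows by adding (2.1) for $D_\psi(\bar x,y)$ and $D_\psi(y,\bar x)$.

In both splittings the objective of (3.3) is $L$-strongly convex. For $p=0$ this gives $F(y)\ge F(\bar x)+D_\psi(\bar x,y)+\frac L2\|y-\bar x\|^2$, and (2.1) yields (ii). ∎

## 4 Convergence analysis

Both proofs follow the ratio between a gap of the tilted energy and the room that the tilt leaves in the ball of radius $\varepsilon$. The algorithms never need to know this ratio.

### 4.1 Convergence analysis of Algorithm 1

In this subsection $f$ is level-bounded and $\Delta=f(x^0)-\min f$. Put
$$
e^n=s^n-p^n,\qquad B_n=\varepsilon^2-\|p^n\|^2,\qquad u_n=\|e^n\|^2/B_n,
$$
$$
G(x,p)=f(x)+f^*(p)-\langle p,x\rangle\ge0,\qquad 
\Psi_n=\frac{L\,G(x^n,p^n)+\frac12\|e^n\|^2}{B_n}.
$$

**Lemma 1.** Algorithm 1 is well defined, and $B_n>0$. If it does not stop at iteration $n$, then $u_n>1$ and there is $r_n\ge1$ such that
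$$
\Psi_n\ge u_n+r_n\Psi_{n+1}, \tag{4.1}
$$
$$
u_n+r_n(t^2-t)\ge t^2\quad\text{for every }t>1. \tag{4.2}
$$

*Proof.* We show by induction that $B_n>0$, that $e^n\perp p^n$, and that $f_{p^n}$ is level-bounded. This is clear for $n=0$.

Suppose it holds at $n$ and $\|s^n\|>\varepsilon$. Then $\|e^n\|^2=\|s^n\|^2-\|p^n\|^2>B_n$. Hence $u_n>1$ and $1-\tau_n=\sqrt{1-1/u_n}\in(0,1)$. Consequently $\tau_n$ maximizes
$$
R(\tau):=\frac{1-u_n\tau^2}{1-\tau}=2u_n-u_n(1-\tau)-\frac{u_n-1}{1-\tau}
$$
on $[0,1)$. Let $r_n=R(\tau_n)\ge R(0)=1$. The inequality $r_n\ge R(1/t)$ is (4.2), and orthogonality gives
$$
B_{n+1}=B_n-\tau_n^2\|e^n\|^2=(1-\tau_n)r_nB_n>0. \tag{4.3}
$$
The function $f_{p^{n+1}}=(1-\tau_n)f_{p^n}+\tau_nf_{s^n}$ is level-bounded, because $f_{s^n}$ is bounded below. Thus $x^{n+1}$ exists, and its optimality condition gives $e^{n+1}\perp p^{n+1}$. This completes the induction.

It remains to prove (4.1). The function $G(x^n,\cdot)$ is $1/L$-strongly convex and vanishes at $s^n$, so
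$$
G(x^n,p^{n+1})\le(1-\tau_n)G(x^n,p^n)-\frac{\tau_n(1-\tau_n)}{2L}\|e^n\|^2 .
$$
The gradients of $f_{p^{n+1}}$ at $x^n$ and $x^{n+1}$ are $s^n-p^{n+1}=(1-\tau_n)e^n$ and $e^{n+1}$. For both searches,
$$
L\langle e^{n+1},x^n-x^{n+1}\rangle=\langle e^{n+1},s^n-p^{n+1}\rangle .
$$
On the line this follows from $e^{n+1}\perp p^{n+1}$, and on the plane both sides vanish. The cross terms in (2.1) therefore cancel, leaving
$$
G(x^n,p^{n+1})-G(x^{n+1},p^{n+1})\ge\frac{(1-\tau_n)^2\|e^n\|^2+\|e^{n+1}\|^2}{2L}.
$$
The two estimates for $G$ combine to $B_{n+1}\Psi_{n+1}\le(1-\tau_n)B_n(\Psi_n-u_n)$. By (4.3), this is (4.1). ∎

Inequality (4.2) holds for all $t$ simultaneously. This allows the horizon to be chosen in the proof rather than in the algorithm.

**Theorem 1.** Let $f$ be convex and level-bounded, with $L$-Lipschitz gradient. For every $N\ge0$ with $2L\Delta/\Theta_N^2\le\varepsilon^2$, Algorithm 1 stops at an index $n\le N$. In particular, it performs at most $2\sqrt{L\Delta}/\varepsilon$ searches.

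*Proof.* Suppose that it does not stop at any of the indices $0,\dots,N$. Since $G(x^0,0)=\Delta$, inequality (4.1) gives
$$
2L\Delta/\varepsilon^2=2\Psi_0-u_0\ge u_0+2r_0\Psi_1 .
$$
For $N=0$ the right-hand side exceeds $1=\Theta_0^2$.

For $N\ge1$ we start from $\Psi_N\ge u_N>1=\theta_1^2$. If $\Psi_{n+1}>\theta_k^2$ with $k\ge1$, then (4.1) and (4.2) with $t=\theta_{k+1}$ give $\Psi_n>\theta_{k+1}^2$. Backward induction yields $\Psi_1>\theta_N^2$. Applying (4.2) with $t=\Theta_N$, we obtain
$$
2L\Delta/\varepsilon^2>u_0+r_0(\Theta_N^2-\Theta_N)\ge\Theta_N^2 .
$$
This proves the first claim. The second follows from $\Theta_N^2\ge(N+1)^2/2$. ∎

The condition on $N$ is exactly the one under which (2.3) guarantees that OGM-G reaches the tolerance.

### 4.2 Convergence analysis of Algorithm 2

Theorem 1 does not count the work inside the searches. We now show that a single trial suffices to leading order. The symbols $B_n$ and $r_n$ are those of Algorithm 2.

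Suppose that the algorithm does not stop at any of the indices $0,\dots,N-1$. For $n\le N$ define
$$
\Psi_n=\frac{L\,(F_{p^n}(x^n)-F_{p^n}(x^N))}{B_n},\qquad \Lambda_n=\Psi_n+\tfrac32j_n .
$$

**Lemma 2.** Algorithm 2 is well defined, and $0<B_n\le\varepsilon^2-\|p^n\|^2$. For $n<N$,
$$
\Lambda_n\ge\Lambda_{n+1}+\tfrac18\qquad\text{in a plain iteration}, \tag{4.4}
$$
$$
\Lambda_n\ge\Big(1+\frac{1-\sigma_n}{j_n^2}\Big)\Lambda_{n+1}+\sigma_n(j_n^2-2)+\tfrac18\qquad\text{in an extrapolated iteration}. \tag{4.5}
$$

*Proof.* We omit the index $n$ and mark the index $n+1$ by a plus sign.

*The bound on $B$.* It holds initially, and plain iterations preserve it. In an extrapolated iteration let $e=s-p$. Since $e\in\partial F_p(\bar x)$, we have $m\ge-\alpha$. In particular $m>0$ in Case 3, so $0\le\tau\le1/t$ and $B^+>0$ in all cases.

By Proposition 1(i),
$$
-mB=2t\langle e,p\rangle+L\langle e,y-\bar x\rangle\ge2t\langle e,p\rangle+\|e\|^2 .
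$$
Using $\tau^2\le\tau/t$, we get
$$
\varepsilon^2-\|p^+\|^2\ge B-2\tau\langle e,p\rangle-\tau^2\|e\|^2\ge B(1+\tau m/t).
$$
It remains to check that $1+\tau m/t\ge(1-\tau)r$.

- In Case 1, both sides equal $1$.
- In Case 2, the left side is at least $1-\sigma/t$, and the right side is $1-\sigma/t-(1-\sigma)/t^2$.
- In Case 3, the left side is $1-\tau+1/t$, and the right side is $(1-\tau)(1+1/t)$.

*Plain iterations.* Proposition 1(ii) gives $F(\bar x)\le F(x)$. As the algorithm does not stop, $\|s\|>\varepsilon$. Hence
$$
F_p(x)-F_p(\bar x)\ge\tfrac L2\|x-\bar x\|^2-\langle p,x-\bar x\rangle+\frac{\|s\|^2}{2L}\ge\frac{\|s\|^2-\|p\|^2}{2L}\ge\frac B{2L}.
$$
So $\Psi\ge\Psi^++\frac12$, and (4.4) follows from $j^+=j+\frac14$.

*Extrapolated iterations.* We use $F_{p^+}=(1-\tau)F_p+\tau F_s$ and $F_s(\bar x)\le F_s(x^N)$. In Cases 1 and 2 these give $B^+\Psi^+\le(1-\tau)B(\Psi-\alpha)$, and hence
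$$
\Psi-r\Psi^+\ge\sigma t .
$$
In Case 3,
$$
L\big(F_s(x)-F_s(x^N)\big)\le L\big(F_s(x)-F_s(\bar x)\big)=(\alpha+m)B\le mB .
$$
Thus $B^+\Psi^+\le(1-\tau)B\Psi+\tau mB$, which gives
$$
\Psi-r\Psi^+\ge-\frac{m}{t+m-1}\ge-1 .
$$
Finally,
$$
j-rj^+=-\sigma+(1-\sigma)(1-j^+/j^2).
$$
In Cases 1 and 2 we have $j^+/j^2\le(j+1)/j^2\le\frac34$, so
$$
\Lambda-r\Lambda^+\ge\sigma(t-\tfrac32)+\tfrac38(1-\sigma)\ge\sigma(t-2)+\tfrac18 .
$$
In Case 3 we have $j^+/j^2=(j-1)/j^2\le\frac14$, so $\Lambda-r\Lambda^+\ge-1+\frac98=\frac18$. This proves (4.5). ∎

By (4.5), the ideal choice $j_n=\Lambda_n^{1/4}$ would reduce $\Lambda_n$ by about $\sqrt{\Lambda_n}$, whatever the outcome $\sigma_n$. The next lemma shows that the feedback rule for $j_n$ achieves the same total progress up to lower-order terms.

**Lemma 3.** We have $\Lambda_0\ge\frac32$ and
$$
N\le2\sqrt{\Lambda_0}+17\Lambda_0^{1/4}+76\ln\Lambda_0+2564. \tag{4.6}
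$$

*Proof.* Since $\Psi_N=0$, we have $\Lambda_N\ge\frac32$. Backward induction in (4.4) and (4.5) shows that $\Lambda_n$ is decreasing and that
$$
\Lambda_n\ge\tfrac32+(N-n)/8. \tag{4.7}
$$

*Step 1: plain iterations.* They occur in blocks of length at most four. Each block after the first is preceded by an extrapolated iteration with $j_{n+1}<2\le j_n$. There $\sigma_n<\frac12$ and $j_n<3$, so $\Lambda_n\ge\frac{19}{18}\Lambda_{n+1}$. As $\ln\frac{19}{18}\ge\frac1{19}$, there are at most $4+76\ln\Lambda_0$ plain iterations.

*Step 2: a barrier.* Define
$$
\Phi(k,j)=k^4+kj(2k-j).
$$
We claim that in an extrapolated iteration, for every real $k\ge4$,
$$
\Lambda\le\Phi(k,j)\quad\Longrightarrow\quad\Lambda^+\le\Phi(k^+,j^+),\qquad k^+:=k-\frac{k-2}{4k^2}. \tag{4.8}
$$
Assume $\Lambda\le\Phi(k,j)$. We first prove
$$
\Phi(k,j^+)-\Lambda^+\ge k^2-k-2. \tag{4.9}
$$
We may suppose that $\Lambda^+>\Phi(k,j^+)-k^2$, since otherwise (4.9) is immediate. We have
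$$
\Phi(k,j^+)-\Phi(k,j)\ge2k(k-j)(2\sigma-1)-k .
$$
Together with (4.5), this gives
$$
\Phi(k,j^+)-\Lambda^+\ge\sigma\big[j^2+2k(k-j)\big]+(1-\sigma)\Big[\frac{\Lambda^+}{j^2}+2k(j-k)\Big]-k-2 .
$$
The first bracket equals $k^2+(j-k)^2$. The second is at least $k^2$ if $j\ge3k/2$.

If $j<3k/2$, then $1\le j^+\le2k-1$, so $\Lambda^+>\Phi(k,j^+)-k^2\ge k^4$. The arithmetic-geometric mean inequality gives $k^4/j^2+kj+kj\ge3k^2$. The second bracket is again at least $k^2$, which proves (4.9).

For $\kappa\in[k^+,k]$ and every $j$,
$$
\partial_\kappa\Phi(\kappa,j)=4\kappa^3+4\kappa j-j^2\le4k^2(k+1).
$$
Hence $\Phi(k,j^+)-\Phi(k^+,j^+)\le(k+1)(k-2)=k^2-k-2$. With (4.9), this proves (4.8).

*Step 3: counting.* Put $k_0=\Lambda_0^{1/4}>1$, so that $\Lambda_0\le\Phi(k_0,1)$. As long as $k_n\ge4$, define $k_{n+1}$ by (4.8) in extrapolated iterations and by $k_{n+1}=k_n$ in plain ones.

The inequality $\Lambda_n\le\Phi(k_n,j_n)$ is preserved. In plain iterations this holds because $\Lambda_n$ decreases and $\Phi(k,\cdot)$ increases on $[0,k]$.

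Each extrapolated iteration of this phase reduces $2k^2+17k$ by at least
$$
\frac{k-2}{4k^2}(4k+16)\ge1 .
$$
So the phase contains at most $2k_0^2+17k_0$ extrapolated iterations.

If $k_n<4$ occurs, then at the first such index $\Lambda_n\le k_n^4+k_n^3<320$. By (4.7), at most $2560$ iterations remain. Adding the three counts gives (4.6). ∎

**Theorem 2.** There is an absolute constant $C$ with the following property. For either splitting, Algorithm 2 stops and returns $\bar x$ and $s\in\partial F(\bar x)$ with $\|s\|\le\varepsilon$ and $F(\bar x)\le F(x^0)$. The number of subproblems solved is at most
$$
2\sqrt Q+C(Q^{1/4}+1),\qquad Q:=\frac{L\,(F(x^0)-F(\bar x))}{\varepsilon^2}\le\frac{L\,(F(x^0)-\inf F)}{\varepsilon^2}.
$$

*Proof.* We have $\Lambda_0=L(F(x^0)-F(x^N))/\varepsilon^2+\frac32$. Since $F$ is bounded below, (4.6) bounds $N$, so the algorithm stops.

Let $N$ be the stopping index. The stopping test and $\Lambda_0\ge\frac32$ give $F(\bar x)\le F(x^N)\le F(x^0)$. Thus $\Lambda_0\le Q+\frac32$, and (4.6) gives the stated bound on $N+1$. ∎

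**Corollary 1.** Let $f$ be convex with $L$-Lipschitz gradient, and let $\Delta=f(v^0)-\inf f<\infty$. Given only $v^0$, $L$ and $\varepsilon$, one can find $v$ with $\|\nabla f(v)\|\le\varepsilon$ using at most
$$
\frac{2\sqrt{L\Delta}}{\varepsilon}+O\Big(\frac{(L\Delta)^{1/4}}{\sqrt\varepsilon}+1\Big)
$$
evaluations of the pair $(f,\nabla f)$.

*Proof.* Apply Algorithm 2 with the implicit splitting to the function $\tilde f$ from (2.2). With $v=y+p/L$, the pair $T(y,p)$ and its energy are
$$
s=\nabla f(v),\qquad\bar x=v-s/L,\qquad\tilde f(\bar x)=f(v)-\|s\|^2/(2L).
$$
Each iteration therefore costs one evaluation. Start from $x^0=v^0-\nabla f(v^0)/L$. Then $\tilde f(x^0)\le f(v^0)$ and $\inf\tilde f=\inf f$, so Theorem 2 applies. ∎

**Remark 2.** Lemma 2 remains valid if $x^{n+1}$ is replaced by any point at which $F_{p^{n+1}}$ is no larger. In particular, Theorem 2 allows an additional boosting step along $-p^{n+1}$ of any length $\lambda$ satisfying
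$$
F(x^{n+1}-\lambda p^{n+1})\le F(x^{n+1})-\lambda\|p^{n+1}\|^2 .
$$

### 4.3 The non-convex case with nonsmooth $g_1$ and $g_2$

We return to (1.1). Start from $z^0\in\operatorname{dom}g_1$, so that $\Delta=E(z^0)-\inf E$. In stage $i=0,1,\dots$, choose $\xi^i\in\partial g_2(z^i)$. Let $z^{i+1}$ be the output of Algorithm 2 for $F^i=f+g_1-\langle\xi^i,\cdot\rangle$, started at $z^i$ with tolerance $\varepsilon$. Unlike in [16], the linearization of $g_2$ is renewed only between stages.

The gaps of the models $F^i$ are unknown and may vary widely. Theorem 2 charges each stage only for the decrease that it achieves.

**Theorem 3.** For every $\delta\ge\varepsilon^2/L$, this scheme produces an $(\varepsilon,\delta)$-critical point after solving at most
$$
\Big(1+2C\Big(\frac{\varepsilon^2}{L\delta}\Big)^{1/4}\Big)\frac{\sqrt L\,(\Delta+\delta)}{\varepsilon\sqrt\delta}
$$
subproblems in total. Its iterates depend on neither $\Delta$ nor $\delta$.

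*Proof.* Put
$$
\Delta_i=F^i(z^i)-F^i(z^{i+1})\ge0,\qquad\delta_i=g_2(z^{i+1})-g_2(z^i)-\langle\xi^i,z^{i+1}-z^i\rangle\ge0 .
$$
Then $E(z^i)-E(z^{i+1})=\Delta_i+\delta_i$. Also $\xi^i\in\partial_{\delta_i}g_2(z^{i+1})$, so $z^{i+1}$ is $(\varepsilon,\delta_i)$-critical.

Since $E$ is bounded below, there is a first index $I$ with $\delta_I\le\delta$. For this index,
$$
\sum_{i\le I}(\Delta_i+\delta)\le\Delta+\delta .
$$
Let $Q_i=L\Delta_i/\varepsilon^2$ and $q=L\delta/\varepsilon^2\ge1$. By Theorem 2, stage $i$ costs at most
$$
2\sqrt{Q_i}+C(Q_i^{1/4}+1)\le(Q_i+q)\big(q^{-1/2}+2Cq^{-3/4}\big).
$$
Summing over $i\le I$ proves the claim. ∎

For $\varepsilon^2/L\le\delta\le\Delta$, this improves the usual sufficient-decrease bound $O(L\Delta/\varepsilon^2)$ of proximal DC methods by a factor of order $\sqrt{L\delta}/\varepsilon$. At $\delta=\Delta$ its leading term is the convex bound $2\sqrt{L\Delta}/\varepsilon$.

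### 4.4 Convergence rate for smooth $g_2$

**Corollary 2.** Suppose that $\nabla g_2$ is Lipschitz with constant $0<L_{g_2}\le L$.

(i) The scheme finds $z$ with $\operatorname{dist}(0,\partial E(z))\le3\varepsilon$ after
$$
O\Big(1+\frac{\sqrt{L\Delta}}{\varepsilon}+\frac{\sqrt{LL_{g_2}}\,\Delta}{\varepsilon^2}\Big)
$$
subproblems.

(ii) Suppose also that the KL inequality $2\mu(E(x)-\inf E)\le\operatorname{dist}(0,\partial E(x))^2$ holds on the initial sublevel set, with $\mu>0$. Continue the scheme with $\varepsilon$ halved each time (i) is achieved. Then every halving costs $O(1+\sqrt{L/\mu}+\sqrt{LL_{g_2}}/\mu)$ subproblems.

Neither $L_{g_2}$ nor $\mu$ needs to be known.

*Proof.* Apply Theorem 3 with $\delta=\min\{\varepsilon^2/L_{g_2},\max\{\Delta,\varepsilon^2/L\}\}$. By (2.1), $\delta_i\le\delta$ implies $\|\nabla g_2(z^{i+1})-\xi^i\|\le\sqrt2\,\varepsilon$. The latter condition can be tested directly, and it gives $\operatorname{dist}(0,\partial E(z^{i+1}))\le3\varepsilon$. This proves (i).

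The energies $E(z^i)$ do not increase. After a halving, the starting point has residual at most $6\varepsilon$, so its gap is at most $18\varepsilon^2/\mu$. Part (i) then gives (ii). ∎

The order $\sqrt{LL_{g_2}}\,\Delta/\varepsilon^2$ is known for weakly convex problems [11, 12]. Corollary 2 recovers it without a curvature estimate or added regularization.

## 5 A worst-case example

We show that the order in Theorem 3 is optimal, even for quadratic $f$ and polyhedral $g_2$. The construction follows the chain technique of [4, 17].

A *span method* starts at $0$. Each query returns the values of $f$ and $g_2$, the gradient of $f$, and a subgradient of $g_2$. All query points and the output lie in the span of the vectors returned earlier. For $g_1=0$, our scheme with the explicit splitting is such a method.

**Theorem 4.** Let $\delta\ge800\varepsilon^2/L$ and $\Delta\ge160\delta$. There is an instance of (1.1) with quadratic $f$, $g_1=0$, polyhedral $g_2$ and $E(0)-\inf E\le\Delta$, on which every span method needs at least
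$$
10^{-4}\,\frac{\sqrt L\,\Delta}{\varepsilon\sqrt\delta}
$$
queries to output an $(\varepsilon,\delta)$-critical point.

*Proof.* Set
$$
K=\Big\lceil\frac{\sqrt{L\delta/800}}{\varepsilon}\Big\rceil,\qquad S=\Big\lfloor\frac\Delta{160\delta}\Big\rfloor,\qquad a=40\sqrt K\varepsilon,\qquad\omega=\frac{aK}L .
$$
Then $2\delta\le a\omega\le8\delta$ and $SK\ge10^{-4}\sqrt L\Delta/(\varepsilon\sqrt\delta)$. Define a symmetric matrix $A$ on $\mathbb R^K$ by
$$
\langle Aw,w\rangle=\frac L5\Big(\sum_{k<K}(w_k-w_{k+1})^2+\frac{w_K^2}K\Big).
$$
We have $0\prec A\preceq LI$, and direct multiplication shows that
$$
(A^{-1})_{kl}=\tfrac5L\big(2K-\max\{k,l\}\big)\in[5K/L,\,10K/L]. \tag{5.1}
$$
For $x=(x_1,\dots,x_S)\in(\mathbb R^K)^S$, let $h_i(x)=x_{i,K}+x_{i+1,1}-\omega$ and
$$
f(x)=\frac12\sum_{i=1}^S\langle Ax_i,x_i\rangle,\qquad g_2(x)=ax_{1,1}+a\sum_{i=1}^{S-1}\max\{h_i(x),0\}.
$$

*The gap.* The function $g_2$ is the maximum of the affine functions $\ell_\vartheta(x)=ax_{1,1}+a\sum_i\vartheta_ih_i(x)$ over $\vartheta\in[0,1]^{S-1}$. Put $\vartheta_0=1$ and $\vartheta_S=0$. The $i$th block of $\nabla\ell_\vartheta$ is $a(\vartheta_{i-1}\mathbf e_1+\vartheta_i\mathbf e_K)$. By (5.1) and $\ell_\vartheta(0)\le0$,
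$$
\inf(f-\ell_\vartheta)\ge-\frac S2\cdot\frac{10K}L(2a)^2=-20Sa\omega\ge-\Delta .
$$
Since $E(0)=0$, the gap is at most $\Delta$.

*Approximate critical points.* Let $x$ be $(\varepsilon,\delta)$-critical. The $\delta$-subgradients of $g_2$ at $x$ are the slopes of those $\ell_\vartheta$ with $\ell_\vartheta(x)\ge g_2(x)-\delta$. Hence, for some $\vartheta$,
$$
\|Ax_i-a(\vartheta_{i-1}\mathbf e_1+\vartheta_i\mathbf e_K)\|\le\varepsilon\ \ (i\le S),\qquad a\big(\max\{h_i(x),0\}-\vartheta_ih_i(x)\big)\le\delta\ \ (i<S).
$$
By (5.1), every entry of $x_i$ is at least
$$
\frac{5K}La\vartheta_{i-1}-\frac{10K}L\sqrt K\varepsilon=5\omega\vartheta_{i-1}-\frac\omega4 .
$$
If $i<S$ and $\vartheta_{i-1}\ge\frac12$, it follows that $h_i(x)\ge\frac52\omega-\frac12\omega-\omega=\omega$. Then $(1-\vartheta_i)a\omega\le\delta$, and so $\vartheta_i\ge\frac12$. By induction $\vartheta_{S-1}\ge\frac12$, which forces $x_{S,K}>0$.

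*The number of queries.* Order the coordinates lexicographically. If a query is supported on the first $l$ coordinates, then $\nabla f$ and all subgradients of $g_2$ at that point are supported on the first $l+1$. A span method therefore needs at least $SK$ queries to make $x_{S,K}$ nonzero. ∎

## 6 Conclusion

The Armijo test in LSDE is a descent test for a tilted energy. Keeping the tilt inside the tolerance ball lets the line search determine the extrapolation as well as the best fixed schedule, with no knowledge of the energy gap. The match is exact with exact searches and holds to leading order with one trial per iteration. For nonsmooth DC problems, the same rule attains the optimal order for approximate criticality among span methods.

The constant $2$ is measured against predetermined schedules, and we do not claim that it is optimal among all adaptive methods. The lower-order constants in (4.6) have not been optimized, and the algorithms have not been tested numerically.
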